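# Computing an enclosure for multi-objective mixed-integer convex optimization problems from $(O(\Delta/\varepsilon))^m$ patches

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid patch decomposition algorithm of Eichfelder and Warnow encloses the nondominated set of a multi-objective mixed-integer convex problem up to any width $\varepsilon>0$, but it may have to consider every integer assignment. We obtain the same guarantee, under the same assumptions, from at most $(400\Delta/\varepsilon)^m$ patches. Here $m$ is the number of integer variables and $\Delta\ge\varepsilon$ is the longest edge of the initial box in the criterion space. For fixed $\Delta/\varepsilon$, this bound is independent of the ranges of the integer variables and of the numbers of objectives, constraints and continuous variables. The patches are selected by feasibility tests, whose number grows logarithmically with the ranges. For $p$ objectives, the feasible points that generate the enclosure lie on at most $(400\Delta/\varepsilon)^{\min\{m,p-1\}}$ patches. Among enclosures whose upper bounds are generated by feasible points, this is worst-case optimal up to the value of the constant $400$. Our bounds count patches and exactly solved convex subproblems, not running time.

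**Key Words:** multi-objective optimization, mixed-integer optimization, enclosure, covering radius, worst-case bounds

**Mathematics subject classifications:** 90C11, 90C29, 52C07

## 1 Introduction

Many optimization models combine conflicting objectives with both continuous and discrete decisions. Fixing the integer variables of such a model leaves a continuous multi-objective problem, called a patch. In this paper we ask how many patches are needed to enclose the nondominated set. We study the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad x\in X:=X_C\times X_I, \tag{MOMICP}$$

where $f\colon\mathbb R^{n+m}\to\mathbb R^p$ and $g\colon\mathbb R^{n+m}\to\mathbb R^q$ have convex, continuously differentiable components, $m\ge1$ and $p\ge2$. The set $X_C\subseteq\mathbb R^n$ is a compact box, and $X_I=[l_I,u_I]\cap\mathbb Z^m$ with $l_I,u_I\in\mathbb Z^m$.

Existing methods include branch-and-bound in the decision space [6] and, for two objectives, the treatment of a given list of patches [2]. Our starting point is the algorithm HyPaD of Eichfelder and Warnow [8]. Their main result [8, Theorems 6.5 and 6.7] says that HyPaD is finite and returns an enclosure of width at most $\varepsilon$. HyPaD is designed to skip integer assignments, but the only bound on their number that the proof provides is $|X_I|$. This bound can be attained, see Section 7.

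Known tools give a better count. Let $\Delta$ be the longest edge of the initial box in the criterion space and $N$ the largest range of an integer variable. One can combine a grid of scalarizations, as used by Papadimitriou and Yannakakis [15], with the centerpoint method of Basu and Oertel [1]. For fixed $p$, this visits $O((\Delta/\varepsilon)^{p-1}2^m m\log(2N))$ assignments. The exponent grows with the number of objectives, and the bound grows with $N$.

Decompositions that do not depend on $N$ go back to the branching scheme of Lenstra [11]. Cevallos, Weltge and Zenklusen [3, Theorem 10] approximate the mixed-integer hull of a convex set to relative accuracy $\delta$ by means of $(1+\mathrm{Flt}(m)(1+\delta)/\delta)^m$ affine subspaces, where $\mathrm{Flt}(m)\ge m$ is the flatness constant. Their statement concerns a convex hull, which does not retain unsupported nondominated points. A related qualitative decomposition appears in [17]. Reis and Rothvoss [16] reduced the search tree for integer programming to $(\log m)^{O(m)}$ nodes, and Luo [12] recently reached $2^{O(m)}$.

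We show that $(400\Delta/\varepsilon)^m$ patches suffice for an enclosure of width $\varepsilon\le\Delta$. Apart from the ratio $\Delta/\varepsilon$, their selection uses no information about the objectives. The main ingredient is a weighted partition theorem. For every $\ell\in\mathbb N$, the integer points of a polytope in $\mathbb R^m$ can be partitioned into sets $A_i$ whose convex hulls have covering radius at most $1/\ell$ in their affine hulls, with

$$\sum_i\ell^{\dim A_i}\le(4\ell)^m. \tag{1.1}$$

The closest earlier statement is in [12, Sections 2.1 and 2.2], which gives $2^{O(m)}$ parts for $\ell=3$. We take two ideas from there: a budget that is divided among the branches, and the construction of integer points from Laurent polynomials by Hörmander's theorem. Residue classes are used in integer programming in [4] and [12]. Applying Luo's partition to each residue class separately would lead to the exponent $2m$ in our setting. The weights in (1.1) are what give the exponent $m$. These weights are new to our knowledge, as is the degeneration argument that replaces Luo's optimization over weighted degrees. Our proofs do not rely on results of [12].

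Section 2 fixes notation. Section 3 reduces the computation of an enclosure to that of a small set of integer assignments, which we call a skeleton. We prove (1.1) in Section 4 and compute a skeleton in Section 5. Section 6 contains the main algorithm and the main theorem. Section 7 gives the lower bound and a comparison with HyPaD.

## 2 Notations and Definitions

Inequalities between vectors are componentwise, and $e$ is the all-ones vector. We write $x=(x_C,x_I)$. The feasible set $S$ of (MOMICP) is assumed to be nonempty, and $S_I:=\{x_I\mid x\in S\}$ is the set of feasible integer assignments. The patch of $v\in S_I$ is (MOMICP) with $x_I=v$. The nondominated set $\mathcal N$ consists of the minimal elements of $f(S)$.

As in [8], a box $B=[z,Z]$ with $f(S)\subseteq\operatorname{int}B$ is given, and convex subproblems are solved exactly. We set

$$\Delta:=\max_i(Z_i-z_i),\qquad N:=\max\{1,\|u_I-l_I\|_\infty\}.$$

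A finite set $A\subseteq\mathbb Z^m$ is *lattice convex* if $A=\operatorname{conv}(A)\cap\mathbb Z^m$. Its dimension is that of $\operatorname{aff}A$. Both $X_I$ and $S_I$ are lattice convex, and the property is preserved under intersection with a convex set.

We obtain cuts in the usual way from Lagrange multipliers.

**Lemma 2.1** *Let $h_1,\dots,h_s\colon\mathbb R^{n+m}\to\mathbb R$ be convex and continuously differentiable, and let $H(w):=\min_{x_C\in X_C}\max_j h_j(x_C,w)$. Solving this convex problem for $w=v$ yields a vector $\xi$ with $H(w)\ge H(v)+\xi^\top(w-v)$ for all $w\in\mathbb R^m$.*

*Proof.* The epigraph formulation satisfies Slater's condition. For an optimal $\bar x_C$ there is therefore a convex combination $h=\sum_j\lambda_jh_j$ with $h(\bar x_C,v)=H(v)$ and $\nabla_Ch(\bar x_C,v)^\top(x_C-\bar x_C)\ge0$ for all $x_C\in X_C$. Take $\xi:=\nabla_Ih(\bar x_C,v)$ and apply the gradient inequality to $h\le\max_jh_j$. □

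A *feasibility test* for $v\in X_I$ is an application of Lemma 2.1 to $g_1,\dots,g_q$. It either confirms $v\in S_I$ or returns $\xi$ with

$$\xi^\top(w-v)<0\quad\text{for all }w\in S_I. \tag{2.1}$$

## 3 Enclosure

We use the concept from [7, 8].

**Definition 3.1** *Finite sets $L,U\subseteq\mathbb R^p$ define an enclosure $\mathcal A(L,U):=(L+\mathbb R^p_+)\cap(U-\mathbb R^p_+)$ if this set contains $\mathcal N$. Its width is*

$$w(\mathcal A(L,U)):=\max\{\min_i(u_i-l_i)\mid l\in L,\ u\in U,\ l\le u\}.$$

For a finite set $Y\subseteq f(S)$, let $U(Y)$ be its local upper bound set [10]. This finite set can be computed from $Y$ by [8, Algorithm 1], and for $y\in\operatorname{int}B$ it satisfies

$$y<u\text{ for some }u\in U(Y)\iff\text{there is no }y'\in Y\text{ with }y'\le y. \tag{3.1}$$

Moreover, $\mathcal N\subseteq U(Y)-\mathbb R^p_+$ by [8, Lemma 3.4 and Remark 3.5]. The upper bound set of HyPaD has this form, and so will ours.

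**Lemma 3.2** *Let $Y\subseteq f(S)$ be finite. Suppose that for each $y\in f(S)$ some $y'\in Y$ satisfies $y'\le y+\varepsilon e$. Then $L:=Y-\varepsilon e$ and $U:=U(Y)$ define an enclosure of width at most $\varepsilon$.*

*Proof.* The hypothesis gives $\mathcal N\subseteq L+\mathbb R^p_+$. If $l=y'-\varepsilon e\in L$ and $u\in U$ satisfied $u-l>\varepsilon e$, then $y'<u$. This contradicts (3.1) for $y=y'$. □

The next definition describes sets of patches on which such a set $Y$ can be found.

**Definition 3.3** *Let $\delta\in(0,1)$. A set $T\subseteq S_I$ is a $\delta$-skeleton if it meets $(1-\delta)v+\delta\operatorname{conv}S_I$ for every $v\in S_I$.*

**Lemma 3.4** *Let $T$ be a $\delta$-skeleton. For every $x\in S$ there is $x'\in S$ with $x'_I\in T$ and $f(x')\le f(x)+\delta\Delta e$.*

*Proof.* There are $t\in T$ and $\tilde x\in\operatorname{conv}S$ with $t=(1-\delta)x_I+\delta\tilde x_I$. The point $x':=(1-\delta)x+\delta\tilde x$ has integer part $t$ and is feasible by convexity. Since $f(\tilde x)\le Z$ and $f(x)\ge z$, we get $f(x')\le(1-\delta)f(x)+\delta Z\le f(x)+\delta(Z-z)$. □

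## 4 Decomposition of the integer assignments

Fix an integer $\ell\ge1$. To find a skeleton, we divide the assignments into parts in which rounding to an integer point causes only a small relative error.

**Definition 4.1** *A nonempty lattice convex set $A$ is thick if every translate of $\frac1\ell\operatorname{conv}A$ that lies in $\operatorname{aff}A$ contains an integer point. A slicing of $A$ is its partition into the nonempty level sets of a linear function that is not constant on $A$.*

Singletons are thick. The parts of a slicing are lattice convex and have smaller dimension than $A$. By recursion on $|A|$ we define

$$\beta_0(A):=\begin{cases}\ell^{\dim A}&\text{if $A$ is thick},\\[2pt] \min\big\{\sum_i\beta(A_i)\ \big|\ (A_i)_i\text{ is a slicing of }A\big\}&\text{otherwise},\end{cases}$$

$$\beta(A):=\max\{\beta_0(A')\mid\emptyset\ne A'\subseteq A,\ A'\text{ lattice convex}\},\qquad\beta(\emptyset):=0.$$

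We call $\beta(A)$ the *budget* of $A$. The maximum makes it monotone, which will allow us to apply cuts. Our aim is to prove $\beta(A)\le(4\ell)^m$.

We need two results from complex analysis. For a plurisubharmonic function $\varphi$, the singularity exponent at a point $\zeta$ is

$$c_\zeta(\varphi):=\sup\{c\ge0\mid\exp(-2c\varphi)\text{ is integrable near }\zeta\}.$$

**(DK)** (Demailly and Kollár [5, Theorem 0.2].) If locally integrable plurisubharmonic functions $\varphi_\nu$ converge in $L^1_{\rm loc}$ to a plurisubharmonic function $\varphi$, then $c_\zeta(\varphi)\le\liminf_\nu c_\zeta(\varphi_\nu)$.

**(H)** (A special case of Hörmander [9, Theorem 2.2.1′].) Let $\Omega\subseteq\mathbb C^k$ be open and pseudoconvex. Let $\psi$ be the sum of a plurisubharmonic function and a smooth strictly plurisubharmonic function on $\Omega$. Let $\alpha$ be a smooth, compactly supported $(0,1)$-form with $\bar\partial\alpha=0$ and $\int_\Omega|\alpha|^2\exp(-\psi)<\infty$. Then there is a function $\omega$ with $\bar\partial\omega=\alpha$ and $\int_\Omega|\omega|^2\exp(-\psi)<\infty$.

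For a finite set $A\subseteq\mathbb Z^m$, let $V(A)$ be the complex span of the monomials $\zeta^a$, $a\in A$, as functions on $(\mathbb C\setminus\{0\})^m$. For a nonzero subspace $W\subseteq V(A)$ with basis $P_1,\dots,P_d$, put

$$\varphi_W:=\tfrac12\log\sum_j|P_j|^2,\qquad c_\zeta(W):=c_\zeta(\varphi_W).$$

We also put $c_\zeta(\{0\}):=0$. A change of basis alters $\varphi_W$ by a bounded function, so $c_\zeta(W)$ is well defined. If $W'\subseteq W$, then $c_\zeta(W')\le c_\zeta(W)$.

Let $\mathbf 1:=(1,\dots,1)$ and $G:=\{\theta\in\mathbb C^m\mid\theta_i^\ell=1\text{ for all }i\}$. Products of points are taken componentwise. We call $W$ *admissible* if

- $c_{\mathbf 1}(W)\le1$, and
- $W$ is invariant under the substitutions $P(\zeta)\mapsto P(\theta\zeta)$, $\theta\in G$.

The second condition means that $W$ is the direct sum of its intersections with the spaces $V(A\cap(a+\ell\mathbb Z^m))$, one for each residue class. Let $\kappa(A)$ be the smallest codimension of an admissible subspace of $V(A)$. It exists because $\{0\}$ is admissible.

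**Lemma 4.2** *For every finite set $A\subseteq\mathbb Z^m$ the following hold.*

*(i) If $A'\subseteq A$, then $\kappa(A')\le\kappa(A)$.*

*(ii) $\kappa(A)$ is at least the number of residue classes modulo $\ell\mathbb Z^m$ that meet $A$.*

*(iii) $\kappa(A)\le\binom{2m-1}{m}\ell^m$.*

*Proof.* (i) If $W\subseteq V(A)$ is admissible, then so is $W\cap V(A')$. Its codimension in $V(A')$ is at most that of $W$ in $V(A)$.

(ii) Every element of an admissible space vanishes at $\mathbf 1$, since otherwise the exponent would be infinite. Such a space contains no monomial, so each residue class that meets $A$ contributes at least one to the codimension.

(iii) In each residue class, take the Laurent polynomials whose derivatives of order at most $m-1$ vanish at $\mathbf 1$. These are $\binom{2m-1}{m}$ linear conditions per class. Every element $P$ of the direct sum $W$ satisfies $|P(\zeta)|=O(\|\zeta-\mathbf 1\|^m)$ near $\mathbf 1$. Since $\|\zeta-\mathbf 1\|^{-2m}$ is not integrable near $\mathbf 1$ in $\mathbb C^m$, the space $W$ is admissible. □

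The central step is that $\kappa$ can be divided among the parts of a slicing whenever $A$ is not thick.

**Lemma 4.3** *If a nonempty lattice convex set $A$ is not thick, then it has a slicing $(A_i)_i$ with $\sum_i\kappa(A_i)\le\kappa(A)$.*

*Proof.* Let $k:=\dim A\ge1$. An affine automorphism of $\mathbb Z^m$ acts on Laurent polynomials by a monomial change of variables and multiplication by a monomial. Both preserve admissibility, so we may assume $A\subseteq\mathbb Z^k\times\{0\}$. Variables that do not occur have no effect on singularity exponents. Hence we work on $\Omega:=(\mathbb C\setminus\{0\})^k$, with $A\subseteq\mathbb Z^k$ and $G\subseteq\Omega$.

Let $W$ be admissible of codimension $\kappa(A)$. If $W=\{0\}$, then $\kappa(A)=|A|$ and every slicing works. Otherwise consider

$$\Sigma:=\{\zeta\in\Omega\mid c_\zeta(W)\le1\}.$$

This set is closed in $\Omega$, because integrability near a point implies integrability near all neighboring points. It contains $G$ by admissibility. We write $y(\zeta):=(\log|\zeta_1|,\dots,\log|\zeta_k|)$.

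*Step 1: $\Sigma$ is not compact.* This step is the classical argument behind Nadel's vanishing theorem [14]. Locating Laurent exponents by a growth estimate follows [12], where it is attributed to Liu.

Suppose that $\Sigma$ is compact. Let $R:=\operatorname{conv}A$ and $b\in\mathbb R^k$. We show that $b+R$ meets $\ell\mathbb Z^k$. As $b$ is arbitrary, $A$ is then thick, a contradiction.

Choose a smooth function $\chi$ with compact support in $\Omega$ that equals $1$ near $\Sigma$. The support of $\bar\partial\chi$ is compact and disjoint from $\Sigma$. Therefore $\exp(-2c\varphi_W)$ is integrable on it for all $c>1$ sufficiently close to $1$. Fix such a $c$ and some $\sigma>0$, and set

$$\psi:=2c\varphi_W+2b^\top y+2\sum_{i=1}^k y_i+\sigma\sum_{i=1}^k\log\big(|\zeta_i|^2+|\zeta_i|^{-2}\big).$$

The functions $y_i$ are pluriharmonic, and the last term is smooth and strictly plurisubharmonic. Since $\Omega$ is pseudoconvex, (H) gives $\omega$ with $\bar\partial\omega=\bar\partial\chi$ and $\int_\Omega|\omega|^2\exp(-\psi)<\infty$.

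The function $h:=\chi-\omega$ is holomorphic on $\Omega$, and $\omega$ is holomorphic near $\Sigma$. As $c>1$, the weight $\exp(-\psi)$ is not integrable near any point of $\Sigma$. Thus $\omega=0$ on $\Sigma$, and in particular $h=1$ on $G$. Averaging the Laurent series $h=\sum_ah_a\zeta^a$ over $G$ gives $\sum_{a\in\ell\mathbb Z^k}h_a=1$. Fix $a\in\ell\mathbb Z^k$ with $h_a\ne0$.

The polytope $R':=b+cR+[-\sigma,\sigma]^k$ has the support function

$$s(y)=b^\top y+c\max_{v\in A}v^\top y+\sigma\|y\|_1 .$$

We have $\varphi_W\le\max_{v\in A}v^\top y+\text{const}$, and so $\psi\le2s(y)+2\sum_iy_i+\text{const}$. With $\vartheta_i:=\arg\zeta_i$, Lebesgue measure on $\Omega$ equals $\exp(2\sum_iy_i)\,dy\,d\vartheta$. Consequently $\int|\omega|^2\exp(-2s(y))\,dy\,d\vartheta<\infty$. The same holds for $\chi$, and hence for $h$. Parseval's identity in $\vartheta$ yields

$$|h_a|^2\int_{\mathbb R^k}\exp\big(2a^\top y-2s(y)\big)\,dy<\infty .$$

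If $a\notin R'$, then $a^\top y>s(y)$ on a nonempty open cone, and the integral diverges. So $R'$ meets $\ell\mathbb Z^k$. Now let $c\downarrow1$ and $\sigma\downarrow0$. Since $\ell\mathbb Z^k$ is discrete and $R$ is compact, $b+R$ meets $\ell\mathbb Z^k$.

*Step 2: construction of the slicing.* By Step 1 there are points $\zeta^{(\nu)}\in\Sigma$ for which $y^{(\nu)}:=y(\zeta^{(\nu)})$ satisfies $\|y^{(\nu)}\|\to\infty$. The spaces

$$W_\nu:=\{\zeta\mapsto P(\zeta^{(\nu)}\zeta)\mid P\in W\}\subseteq V(A)$$

have dimension $d:=\dim W$. They are admissible, because $c_{\mathbf 1}(W_\nu)=c_{\zeta^{(\nu)}}(W)\le1$ and the substitution commutes with the action of $G$. Passing to a subsequence, we may assume that $y^{(\nu)}/\|y^{(\nu)}\|\to\xi$ and that orthonormal bases of $W_\nu$ converge to a basis of a $d$-dimensional space $W_\infty$.

With these bases, the functions $\varphi_{W_\nu}$ are locally uniformly bounded above and converge almost everywhere to $\varphi_{W_\infty}$. By the compactness theorem for subharmonic functions, they converge in $L^1_{\rm loc}$. Hence (DK) gives $c_{\mathbf 1}(W_\infty)\le1$. Invariance under $G$ also passes to the limit, so $W_\infty$ is admissible.

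Let $\pi_J$, for $J\subseteq A$ with $|J|=d$, be the Plücker coordinates of $W$ in the monomial basis, and put $a(J):=\sum_{a\in J}a$. Up to a common factor, the coordinates of $W_\nu$ have absolute values $|\pi_J|\exp(a(J)^\top y^{(\nu)})$. If $\pi_{J'}\neq0$ and $\xi^\top a(J)<\xi^\top a(J')$, then the ratio of the coordinates for $J$ and $J'$ tends to zero. All nonzero Plücker coordinates of $W_\infty$ therefore have the same value of $\xi^\top a(J)$.

It follows that $W_\infty$ is invariant under the diagonal map $\zeta^a\mapsto\exp(\xi^\top a)\zeta^a$. The eigenspaces of this map are the spaces $V(A_i)$, where the $A_i$ are the level sets of $a\mapsto\xi^\top a$ on $A$. Thus

$$W_\infty=\bigoplus_i\big(W_\infty\cap V(A_i)\big).$$

Each summand is admissible, and their codimensions add up to $\kappa(A)$. Since $\xi\ne0$ and $\dim A=k$, the sets $A_i$ form a slicing. □

**Theorem 4.4** *Every lattice convex set $A\subseteq\mathbb Z^m$ satisfies $\beta(A)\le\binom{2m-1}{m}\ell^m\le(4\ell)^m$. In particular, $A$ has a partition into thick sets that satisfies (1.1).*

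*Proof.* By Lemma 4.2 (iii) it suffices to show $\beta(A)\le\kappa(A)$, which we do by induction on $|A|$. Proper subsets are covered by the induction hypothesis and Lemma 4.2 (i). It remains to bound $\beta_0(A)$ for $A\neq\emptyset$.

If $A$ is not thick, use Lemma 4.3 and the induction hypothesis. If $A$ is thick of dimension $k$, choose lattice coordinates with $A\subseteq\mathbb Z^k\times\{0\}$. Every translate of $\operatorname{conv}A$ in $\mathbb R^k$ meets $\ell\mathbb Z^k$. Since $A$ is lattice convex, it meets $\ell^k$ residue classes, and Lemma 4.2 (ii) gives $\ell^k\le\kappa(A)$.

For the partition, repeatedly replace a part that is not thick by a slicing that attains $\beta_0$. The sum of the budgets never increases, and each final part $A_i$ has budget at least $\ell^{\dim A_i}$. □

## 5 Computing integer assignments

From now on let $\ell\ge16$ and $\delta:=8/\ell$. The set $S_I$ is unknown, so we decompose sets of candidates instead. For a thick set of candidates, a few feasibility tests will either produce a good cut or show that a small subset represents all its feasible elements.

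**Lemma 5.1** *Let $A$ be thick of dimension $k\ge1$, and let $c$ be the centroid of $R:=\operatorname{conv}A$. There are sets $Q,T_A\subseteq A$ with $|Q|\le28^k$ and $|T_A|\le(4\ell)^k$ such that*

*(i) $T_A$ meets $(1-\delta)v+\delta\operatorname{conv}Q$ for every $v\in A$, and*

*(ii) $Q\subseteq c+\frac12(R-c)$.*

*Moreover, (ii) implies for all $v\in Q$ and $\xi\in\mathbb R^m$ that*

$$\operatorname{vol}_k\{w\in R\mid\xi^\top(w-v)<0\}\le\big(1-\tfrac12 4^{-k}\big)\operatorname{vol}_kR. \tag{5.1}$$

*Proof.* Identify $\operatorname{aff}(A)\cap\mathbb Z^m$ with $\mathbb Z^k$. Put $R_0:=R-c$ and $K:=R_0\cap(-R_0)$. The inequality of Milman and Pajor [13] states that $\operatorname{vol}K\ge2^{-k}\operatorname{vol}R$.

For $\lambda,\sigma>0$, take a maximal subset of $\lambda R_0$ with pairwise distances greater than $\sigma$ in the norm with unit ball $K$. The balls of radius $\sigma/2$ around its points are disjoint and lie in $(\lambda+\sigma/2)R_0$. Comparing volumes gives a set $E$ with

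$$E\subseteq\lambda R_0\subseteq E+\sigma K,\qquad|E|\le(2+4\lambda/\sigma)^k. \tag{5.2}$$

We first construct $Q$. By thickness, there is a measurable set $D\subseteq\frac1\ell R_0$ that contains exactly one point of each coset of $\mathbb Z^k$. Let $\bar d$ be its barycenter. Given $x\in\mathbb R^k$, let $d$ be uniformly distributed on $D$, and let $d'\in D$ be the point with $x+d+d'\in\mathbb Z^k$. Then $d'$ is uniform on $D$ as well. Taking expectations shows

$$x+2\bar d\in\operatorname{conv}\big(\mathbb Z^k\cap(x+\tfrac2\ell R_0)\big). \tag{5.3}$$

Apply (5.2) with $\lambda=3/8$ and $\sigma=1/8$. Then $|E|\le14^k$ and $\frac38R_0\subseteq\operatorname{conv}E+\frac18R_0$. Comparing support functions gives $\frac14R_0\subseteq\operatorname{conv}E$.

For each $x\in c+E$, use Carathéodory's theorem to select at most $k+1$ of the integer points in (5.3) whose convex hull contains $x+2\bar d$. Let $Q$ be the set of all selected points. Then $|Q|\le(k+1)14^k\le28^k$, and (ii) holds since $3/8+2/\ell\le1/2$. With $b:=c+2\bar d$ we also have $b+\frac14R_0\subseteq\operatorname{conv}Q$.

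Next apply (5.2) with $\lambda=1-\delta$ and $\sigma=1/\ell$. This gives a set $E'$ of at most $(4\ell-30)^k$ points. For each $x\in E'$, thickness provides an integer point

$$t_x\in(1-\delta)c+x+\delta b+\tfrac1\ell R_0.$$

For $v\in A$, there is $x\in E'$ with $x\in(1-\delta)(v-c)+\frac1\ell K$, because $K$ is symmetric. Since $2/\ell=\delta/4$, we obtain

$$t_x\in(1-\delta)v+\delta\big(b+\tfrac14R_0\big)\subseteq(1-\delta)v+\delta\operatorname{conv}Q\subseteq R.$$

Hence $T_A:=\{t_x\mid x\in E'\}\cap A$ satisfies (i).

Finally, (ii) gives $v+\frac12K\subseteq R$ for $v\in Q$. At least half of this symmetric body satisfies $\xi^\top(w-v)\ge0$, and its volume is at least $4^{-k}\operatorname{vol}R$. This proves (5.1). □

**Algorithm 1** Computing a skeleton

*Input:* a lattice convex set $A\subseteq X_I$. *Output:* a set $\mathrm{Skeleton}(A)\subseteq A\cap S_I$.

1. If $|A|\le1$, test its element, if there is one, and return $A\cap S_I$.
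2. If $A$ is not thick, choose a slicing $(A_i)_i$ that attains $\beta_0(A)$ and return $\bigcup_i\mathrm{Skeleton}(A_i)$.
3. Choose $Q$ and $T_A$ as in Lemma 5.1 and test the elements of $Q$.
4. If some $v\in Q$ is infeasible, take $\xi$ from (2.1) and return $\mathrm{Skeleton}(\{w\in A\mid\xi^\top(w-v)<0\})$.
5. Otherwise test the elements of $T_A$ and return $T_A\cap S_I$.

The choices in lines 2 and 3 involve neither $f$ nor $g$. Thickness amounts to a cube being covered by finitely many given rational polytopes. The budgets, slicings and the sets $Q$ and $T_A$ can then be found by finite enumeration and linear programming. We claim no running time bound for these computations.

**Theorem 5.2** *Algorithm 1 is finite, and $T:=\mathrm{Skeleton}(X_I)$ is a $\delta$-skeleton with $|T|\le(16\ell)^m$. The number of feasibility tests is at most*

$$(16\ell)^m+17\,(112\ell)^m\,\ell^{-1}\ln(2N).$$

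*Proof.* Every recursive call is made for a proper subset, so the algorithm is finite. By (2.1), line 4 removes no feasible assignment. Each $v\in S_I$ therefore reaches line 1 or line 5. In line 1 it is returned itself. In line 5 we have $Q\subseteq S_I$, so some $t\in T_A$ lies in $(1-\delta)v+\delta\operatorname{conv}S_I$. This point is feasible because $S_I$ is lattice convex, and so it is returned. Thus $T$ is a $\delta$-skeleton.

Induction on $|A|$ gives $|\mathrm{Skeleton}(A)|\le4^m\beta(A)$. In line 2 the budgets of the parts sum to at most $\beta(A)$. In line 4 the budget does not increase. In lines 1 and 5 a nonempty set $A$ of dimension $k$ is thick, and at most $(4\ell)^k\le4^m\beta(A)$ points are returned. Theorem 4.4 now gives $|T|\le(16\ell)^m$.

To count the tests, consider a candidate set of dimension $k\ge1$. In lattice coordinates, its convex hull has volume at least $1/k!$. The volume is at most $N^k$, since some projection onto $k$ coordinates is an injective integral affine map into a cube of side length $N$. By (5.1), line 3 is executed at most $1+2\cdot4^k\ln(k!N^k)$ times in a row in dimension $k$. Together these executions need at most

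$$28^k\big(1+2\cdot4^k\ln(k!N^k)\big)\le448^k\ln(2N)=:\tau_k$$

tests. Here we used $\ln(k!N^k)\le k^2\ln(2N)$ and $3k^2\le4^k$.

Put $\gamma_k:=4^k+\sum_{i=1}^k\tau_i\ell^{-i}$. We show by induction on $k$ that a call with $\dim A\le k$ needs at most $\gamma_k\beta(A)$ tests. This is clear for $k=0$.

Let $\dim A=k\ge1$. Follow the successive cuts in line 4 until the set becomes empty, loses dimension, is sliced, or reaches line 5. The tests in line 3 up to that point number at most $\tau_k$. They occur only if $A$ is thick, in which case $\beta(A)\ge\ell^k$. So their number is at most $\tau_k\ell^{-k}\beta(A)$. The remaining tests number at most $4^k\beta(A)$ if line 5 is reached, and at most $\gamma_{k-1}\beta(A)$ otherwise. In both cases the total is at most $\gamma_k\beta(A)$.

Since $\ell\ge16$, we have $\sum_{i=1}^m(448/\ell)^i\le17\cdot28^m/\ell$. The claim follows from $\beta(X_I)\le(4\ell)^m$. □

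## 6 Main Algorithm

Let $0<\varepsilon\le\Delta$, and put

$$r:=\Delta/\varepsilon,\qquad\eta:=\varepsilon/3,\qquad\ell:=\lceil24r\rceil .$$

Then $\ell\le25r$ and $\delta\Delta\le\eta$. Following the grid idea of [15], we use the reference points

$$\Gamma:=\big\{z+\eta j\ \big|\ j\in\{0,\dots,\lceil3r\rceil-1\}^p,\ \min_ij_i=0\big\}.$$

Their number satisfies $|\Gamma|\le p\lceil3r\rceil^{p-1}\le(8r)^{p-1}$. For $a\in\Gamma$ and $v\in S_I$ we solve the same type of scalarization as HyPaD, namely

$$\Phi_a(v):=\min\{s\in\mathbb R\mid f(x_C,v)\le a+se,\ g(x_C,v)\le0,\ x_C\in X_C\}. \tag{6.1}$$

Given a skeleton $T$, we need for each $a\in\Gamma$ a point $x^a\in S$ with

$$f(x^a)\le a+\big(\min_{t\in T}\Phi_a(t)+\eta\big)e. \tag{6.2}$$

*Variant (a)* solves (6.1) for all $t\in T$ and keeps a best solution. *Variant (b)* searches $T$ by the centerpoint method of [1], as in the next lemma. It is intended for problems with few objectives.

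**Lemma 6.1** *A point $x^a$ with (6.2) can be computed by solving two convex problems for each of at most $1+2^m\ln|T|$ feasible integer assignments.*

*Proof.* By [1], every finite nonempty set $A\subseteq\mathbb Z^m$ has a centerpoint: a point $v\in\mathbb Z^m$ such that each closed halfspace containing $v$ contains at least $2^{-m}|A|$ points of $A$. Necessarily $v\in\operatorname{conv}A$.

Start with $A=T$. While $A\ne\emptyset$, choose a centerpoint $v$ of $A$. It is feasible since $S_I$ is lattice convex. Solve (6.1) for $v$, and let $s^*$ be the best value found so far. Apply Lemma 2.1 to the functions $g_j$ and $f_i-a_i-s^*+\eta$. We have $H(v)>0$, since $\Phi_a(v)\ge s^*$. Remove from $A$ all $w$ with $\xi^\top(w-v)\ge0$. They satisfy $H(w)>0$, and hence $\Phi_a(w)>s^*-\eta$.

Each round removes at least the fraction $2^{-m}$ of $A$, which bounds the number of rounds. Since $s^*$ never increases, the best solution at the end satisfies (6.2). □

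**Algorithm 2** Computing an enclosure from a skeleton

*Input:* the box $B$ and a width $\varepsilon\in(0,\Delta]$. *Output:* sets $L,U\subseteq\mathbb R^p$.

1. Compute $T:=\mathrm{Skeleton}(X_I)$ with $\ell=\lceil24\Delta/\varepsilon\rceil$.
2. For each $a\in\Gamma$, compute $x^a$ by variant (a) or by variant (b), using the same variant throughout.
3. Set $Y:=\{f(x^a)\mid a\in\Gamma\}$ and return $L:=Y-\varepsilon e$ and $U:=U(Y)$.

We can now prove the main result.

**Theorem 6.2** *Let $0<\varepsilon\le\Delta$ and $r=\Delta/\varepsilon$. Algorithm 2 is finite, and its output defines an enclosure of the nondominated set of (MOMICP) with $w(\mathcal A(L,U))\le\varepsilon$. In addition, the following hold.*

*(i) With variant (a), the objectives are evaluated on at most $(400r)^m$ patches. The points $x^a$ that generate $L$ and $U$ lie on at most $(400r)^{\min\{m,p-1\}}$ patches.*

*(ii) With variant (b), the objectives are evaluated on at most $(8r)^{p-1}\big(1+2^mm\ln(400r)\big)$ patches.*

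*(iii) With either variant, at most $(Cr)^m\big(1+r^{-1}\ln(2N)\big)$ feasibility tests are made, where $C$ is an absolute constant.*

*Proof.* Finiteness follows from Theorem 5.2 and Lemma 6.1.

Let $y\in f(S)$ and $s:=\min_i(y_i-z_i)$. The vector $y-se-z$ lies in $[0,\Delta)^p$ and has a zero component. Rounding its components down to multiples of $\eta$ gives $a\in\Gamma$ with

$$a+se\le y\le a+(s+\eta)e.$$

By Lemma 3.4 there is $x'\in S$ with $x'_I\in T$ and $f(x')\le y+\eta e$. Hence $\min_{t\in T}\Phi_a(t)\le s+2\eta$, and (6.2) yields

$$f(x^a)\le a+(s+3\eta)e\le y+\varepsilon e.$$

By Lemma 3.2, the sets $L$ and $U$ define an enclosure of width at most $\varepsilon$.

Algorithm 1 does not evaluate $f$. Variant (a) evaluates it only on the patches of $T$, and $|T|\le(16\ell)^m\le(400r)^m$. The points $x^a$ then lie on at most $\min\{|T|,|\Gamma|\}$ patches. This proves (i). Statement (ii) follows from Lemma 6.1 and the bounds on $|\Gamma|$ and $|T|$. Statement (iii) follows from Theorem 5.2 and $24r\le\ell\le25r$. □

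The first sentence of the conclusion is the guarantee of [8, Theorems 6.5 and 6.7]. Statements (i) to (iii) replace the bound $|X_I|$, which can be as large as $(N+1)^m$. For $p>m$, they also lower the exponent $p-1$ of $r$ in the grid-and-centerpoint bound from Section 1 to $m$, and to $m-1$ in the term that contains $\log N$.

## 7 Test Instances

We analyze two families of instances. The first shows that Theorem 6.2 (i) has the right order.

**Test instance 1** Let $k:=\min\{m,p-1\}$, let $M\ge1$ be an integer, and let $X_I:=\{0,\dots,M\}^k\times\{0\}^{m-k}$. All points of $X$ are feasible. With $v=x_I$, set

$$f_i(x):=v_i\quad(i\le k),\qquad f_i(x):=M-\frac1k\sum_{j=1}^kv_j\quad(k<i\le p).$$

Take $B:=[-1,M+1]^p$ and $\varepsilon:=1/2$, so that $r=2(M+2)$.

**Proposition 7.1** *For this instance, let $Y\subseteq f(S)$ be finite, and let $L$ and $U(Y)$ define an enclosure of width at most $\varepsilon$. Then $Y$ contains images from at least $(r/12)^{\min\{m,p-1\}}$ different patches.*

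*Proof.* Distinct assignments have distinct images, and all images are nondominated. Let $y$ be the image of $v\in X_I$, and choose $l\in L$ with $l\le y$. The point $y+\frac34e$ lies in $\operatorname{int}B$. No $u\in U(Y)$ satisfies $y+\frac34e<u$, since the width is at most $1/2$. By (3.1), some $y'\in Y$ satisfies $y'\le y+\frac34e$.

The assignment $t$ of $y'$ satisfies $t\le v$ by integrality, and $\sum_j(v_j-t_j)\le k$ by the last objective. For a given $t$, at most $\binom{2k}{k}\le4^k$ assignments $v$ have these two properties. So at least $((M+1)/4)^k\ge(r/12)^k$ assignments $t$ occur. □

The ratio $r$ becomes arbitrarily large with $M$. Hence the second bound in Theorem 6.2 (i) is optimal for all $m$ and $p$, up to the absolute constant in its base. For $p>m$ the same holds for the first bound, among methods that generate their upper bounds from evaluated feasible points, as HyPaD does. We do not claim that (ii) or (iii) is optimal.

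**Test instance 2** Let $n=m=1$, $p=2$, $X=[0,1]\times\{0,\dots,N\}$, and

$$f(x):=(-x_I,-x_I),\qquad g(x):=\exp(x_I)-x_I-1.$$

Take $B:=[-1,1]^2$ and $\varepsilon:=1$. Here $S_I=\{0\}$. Start HyPaD [8, Algorithm 6] at the feasible point $(0,0)$, where the linearization of $g$ excludes nothing.

The relaxed problem of HyPaD selects the largest assignment $j$ that has not been cut off. For $j\ge1$, its value $(-j,-j)$ is not strictly greater than $z$, so the bound sets remain unchanged. Since $0<\exp(j)-j-1<\exp(j)-1$, the linearization at $j$ removes $j$ but keeps $j-1$. HyPaD therefore tests all $N+1$ assignments. By Theorem 6.2 (iii), Algorithm 2 makes $O(\log(2N))$ feasibility tests on this instance.
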